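# Appraising the Omniscient Algorithm in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendation algorithms are analyzed against an *omniscient* algorithm that knows every user's preferences. A deployed system can measure its own utility, but it cannot observe this benchmark. We ask how much data is needed to *appraise* the benchmark, that is, to estimate its value within a factor $1\pm\gamma$.

In the Weighted Model of Kleinberg and Sandler, with $k$ clusters and imbalance $\mathcal W$, the answer for small $\gamma$ is $k^{3/4}\sqrt{\mathcal W}/\gamma$ selections per user, up to logarithmic factors. Attaining the benchmark takes $\Omega(k\mathcal W/\gamma^2)$. Between these two lengths the number of users required is exponential, and we determine the exponent up to logarithmic factors. In the Mixture Model, where no convergent recommendation algorithm exists, appraisal remains possible. For linearly independent clusters, however close to one another, it takes $\Theta(k^{3/2}\sqrt{\mathcal W}/\gamma)$ selections per user.

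**Keywords:** collaborative filtering, mixture models, value estimation, polynomial approximation

## 1. INTRODUCTION

**Collaborative Filtering and Its Benchmark.** Suppose a bookseller finds that its recommendations succeed two percent of the time. Perhaps its customers are so unpredictable that nothing could do better. Or perhaps full knowledge of their tastes would give twenty percent. Can the purchase records tell these cases apart?

Kleinberg and Sandler [8], building on Kumar et al. [11], studied when recommendations can converge to omniscient quality while each user's history stays short. They showed that this is possible for disjoint clusters of items, and impossible in general for overlapping ones. They also observed that good recommendations do not require recovering the clusters. We carry this a step further and show that finding the *value* of the best recommendations does not require being able to make them. An algorithm's own utility can be measured on one held-out selection per user, so this value reveals how far any system is from convergence.

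**The Basic Models.** We use the following components.

- *Items and clusters.* There are $N$ items and $k\ge2$ clusters. Cluster $c$ is a distribution $w(\cdot|c)$ on the items, and these distributions are the columns of a matrix $\mathbf W$. This is the *Mixture Model* [6]. In the *Weighted Model* [8] the columns have disjoint supports.
- *Parameters.* Let $w_+$ and $w_-$ be the largest and smallest values of $\max_i w(i|c)$ over the clusters. The *imbalance* $w_+/w_-$ is at most $\mathcal W$. The *independence* is $\Gamma=\min_{x\ne0}\|\mathbf Wx\|_1/\|x\|_1$.
- *Users.* A user has preferences $\theta$ in the simplex $\Delta_k$ and makes $s$ independent selections from $p=\mathbf W\theta$. The $M$ users are drawn independently from a *population* $\pi$, an arbitrary distribution over such vectors $p$. The distribution of one user's selections is the *history law* of $\pi$.
- *The benchmark.* The omniscient algorithm earns $v(p)=\max_i p(i)$ from a user. We write $\mathrm{opt}=\mathrm{opt}(\pi)=\mathbb E_\pi v(p)$.

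Put $\rho=k\mathcal W$. Since some $\theta_c$ is at least $1/k$,
$$v(p)\ge\max(1/N,\ w_+/\rho).\tag{1}$$
By Chebyshev's inequality, the net utility OPT of [8] is therefore $M\cdot\mathrm{opt}$ up to relative error $O(\sqrt{N/M})$. A *$\gamma$-appraisal*, for $0<\gamma\le1/2$, is an estimate computed from the histories that lies in $(1\pm\gamma)\,\mathrm{opt}$ with probability at least $0.9$, whatever the population.

**Our Results.** Throughout, $C$ denotes a sufficiently large absolute constant, and
$$s_0=\frac{k^{3/4}\sqrt{\mathcal W}}{\gamma},\qquad s_1=\frac{k\mathcal W}{\gamma^2},\qquad \ell=\ln\frac{k\mathcal W}{\gamma}.$$

For comparison, a standard two-point argument shows that *earning* $(1-\gamma)\,\mathrm{opt}$ requires $s=\Omega(s_1)$ when $k\ge8$ and $\gamma\le1/10$. Take two one-item clusters, and $k-2$ further disjoint clusters of top weight $1/\mathcal W$. Give each user preferences $2/\rho$ and $2(1+4\gamma)/\rho$ for the first two, in random order, and spread the rest evenly. The two orders are at squared Hellinger distance $O(1/s_1)$. So for $s\le s_1/C$ the better item is found with probability at most $0.55$, which is not enough.

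Appraisal can be done with much shorter histories.

THEOREM 1.1. *In the Weighted Model there is an algorithm that, given $k,\mathcal W,\gamma$ but not the clusters, returns a $\gamma$-appraisal whenever*
$$s\ge C\ell^{5/4}s_0\quad\text{and}\quad M\ge (N/\gamma)^C+\exp\!\big(C\ell^{5/2}(\sqrt k+s_0^2/s)\big).$$
*If $s\ge C\ell s_1$, then $M\ge(N/\gamma)^C$ suffices.*

Both the history length and the exponent are optimal up to logarithmic factors.

THEOREM 1.2. *Let $k\ge C$, $\mathcal W\ge1$ and $\gamma\le1/(C\log^2k)$. There are $k$ disjoint clusters on $O(k\mathcal W)$ items, with imbalance $\mathcal W$, for which the following holds even if the clusters are known.*

*(i) If $s\le s_0/(C\log^{5/2}k)$, no number of users permits a $\gamma$-appraisal.*

*(ii) If $s\le s_1/(C\log^5k)$, a $\gamma$-appraisal requires $M\ge\exp\!\big(s_0^2/(Cs\log^5k)\big)$.*

Ignoring logarithms, there are three regimes. Below $s_0$ the data do not determine the benchmark. Between $s_0$ and $s_1$ it takes $\exp(s_0^2/s)$ users to find it. Around $s_1$ this number drops abruptly from $\exp(\sqrt k)$ to a polynomial.

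The exponent $3/4$ has a geometric source. In the coordinates $\sqrt{\theta_c}$ a user is a point on a sphere, and histories of length $s$ detect frequencies of Euclidean length up to about $s$. Each coordinate must be resolved to within $\gamma/\sqrt\rho$. A maximum of $k$ quantities can be approximated by terms that involve only $\sqrt k$ of them at a time. A frequency vector with $\sqrt k$ entries of size $\sqrt\rho/\gamma$ has length $s_0$.

For the Mixture Model we obtain bounds that match up to a constant factor.

THEOREM 1.3. *Let $s_2=k^{3/2}\sqrt{\mathcal W}/\gamma$. The following holds in the Mixture Model.*

*(i) If $\Gamma>0$, then $s\ge Cs_2$ and $M\ge(N/\Gamma)^{Cs_2}$ suffice for a $\gamma$-appraisal, without knowledge of the clusters.*

*(ii) If $k\ge C$, $\gamma\le1/C$ and $s\le s_2/C$, then no number of users suffices, even for some known set of clusters with $\Gamma\ge1/2$.*

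*(iii) If $\Gamma=0$, then $s\ge Ck^3\mathcal W/\gamma^2$ suffices once $M$ is large enough, again without knowledge of the clusters.*

The history length in (i) does not depend on $\Gamma$. In particular, (i) covers the instances of [8, Theorem 5.2], on which no algorithm earns more than $O(1/k)$ of the optimum. There a system can learn how much it is losing although it cannot avoid the loss.

**Further related work.** Kleinberg and Sandler [9] later gave convergent algorithms for the Mixture Model, with history lengths that grow with $1/\Gamma$. The idea that an optimal value can be cheaper to estimate than to attain appears in Kong, Valiant and Brunskill [10], for linear bandits with Gaussian contexts. The quantity opt is also a Bayes accuracy, whose estimation for two classes is studied in [7]. For a single distribution on $k$ items, estimating $v(p)$ to constant relative accuracy takes $\Theta(k\log k)$ samples [1].

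For populations of coins, which is essentially the case $k=2$, the rate $1/s$ and a tradeoff with the number of individuals are due to Tian et al. [17] and Vinayak et al. [18]. For general $k$, Li et al. [12] learn a population to $L_1$ transportation distance $\varepsilon$ from histories of length $\tilde O(k^{11}/\varepsilon^{10})$. Used directly for appraisal, this needs $\varepsilon\approx\gamma\cdot\mathrm{opt}$, and so the histories may have to grow with $N$.

The closest techniques come from the approximate degree of surjectivity and distinctness problems, where the exponent $3/4$ was found by Sherstov [16], Bun, Kothari and Thaler [5], and Mande, Thaler and Zhu [13]. We borrow their overall plan: expand an approximation of OR into monomials for the upper bound, and compose a dual witness for OR with a one-sided witness for a threshold for the lower bound. We carry it out with frequencies on a sphere in place of degrees on a cube. This is what gives the dependence on $\mathcal W$, $\gamma$ and $M$, and it lets one construction prove the lower bounds in both models.

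## 2. AN APPRAISAL ALGORITHM FOR THE WEIGHTED MODEL

The algorithm uses half of the users to sort the items into groups. It gives each remaining user a *score*, and returns the average score. Let $\zeta=\gamma/(12N^3)$ and $\delta=1/\lceil20\sqrt\rho/\gamma\rceil$.

**The Correlation Test.** This step is a variant of the test in [8]. From the first two selections of each user, form the empirical estimates $\hat m_i$ and $\hat m_{ij}$ of $m_i=\mathbb E\,p(i)$ and $m_{ij}=\mathbb E\,p(i)p(j)$. Call $i$ *heavy* if $\hat m_i\ge\zeta$. Join heavy items $i<j$ if
$$\frac{\hat m_{ii}}{\hat m_i^2}-\frac{2\hat m_{ij}}{\hat m_i\hat m_j}+\frac{\hat m_{jj}}{\hat m_j^2}\le\zeta^2.\tag{2}$$
For a set $g$ of items, write $p(g)$, $m(g)$ and $\hat m(g)$ for the sums over $g$. A *group* is a connected component $g$ with $\hat m(g)\ge3N\zeta$. Set
$$\hat w_g=\max_{i\in g}\frac{\hat m_i}{\hat m(g)},\qquad \hat w=\max_g\hat w_g,\qquad \lambda_g=\sqrt{\hat w_g/\hat w},\qquad \tilde v(p)=\max_g\hat w_g\,p(g).$$
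Thus $\tilde v(p)=\hat w\|y\|_\infty^2$, where $y_g=\lambda_g\sqrt{p(g)}$.

**Approximating the Maximum.** We use the following function, which is constructed in Section 4.

LEMMA 2.1. *In at most $k$ variables, there is a finite sum $G(y)=\sum_\xi a_\xi\prod_g\cos(\xi_gy_g)$ such that*
$$\big|G(y)-\|y\|_\infty^2\big|\le2\delta\|y\|_\infty+3\delta^2\quad\text{whenever all }y_g\in[0,1].$$
*Its frequencies satisfy $\|\xi\|_2=O(\ell^{5/4}s_0)$, and $\sum_\xi|a_\xi|\le\exp(O(\sqrt k\,\ell^{3/2}))$.*

**Scoring a User.** Let $t=s/8$ and draw $n\sim\mathrm{Poisson}(t)$. If $n>s$, the score is $0$. Otherwise let $n_g$ count how many of the first $n$ selections lie in $g$. Independently for each group, draw $Z_g\ge0$ so that $tZ_g^2$ has the Gamma distribution with shape $n_g+\frac12$ and scale $1$. The score is
$$\hat w\sum_\xi a_\xi\prod_g e^{\lambda_g^2\xi_g^2/(4t)}\cos(\lambda_g\xi_gZ_g).\tag{3}$$

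**Overview of Analysis.** Section 3 shows that $\tilde v$ is close to $v$ on average. Section 4 shows that a user's expected score is close to $\tilde v(p)$. An individual score fluctuates wildly, and its size determines the number of users we need.

## 3. ANALYSIS: THE CORRELATION TEST

LEMMA 3.1. *Given $(N/\gamma)^C$ users, with probability $0.99$ there are at most $k$ groups, $\hat w\le3w_+$, and $\mathbb E|v-\tilde v|\le\gamma\,\mathrm{opt}/3$.*

*Proof.* By Hoeffding's inequality we may assume that every estimate is accurate to within $\zeta^8$. For heavy $i$, regard $\phi_i=p(i)/m_i$ as a vector in $L^2(\pi)$. The left side of (2) is then within $\zeta^2$ of $\|\phi_i-\phi_j\|^2$.

Heavy items of one cluster have the same $\phi_i$, so they are joined, and there are at most $k$ groups. Joined items are within distance $2\zeta$, so items of one group are within $2N\zeta$.

Let $i$ lie in group $g$ and cluster $c$. Items $j$ that are not heavy have $m_j\le2\zeta$, so $m(c)\le m(g)+2N\zeta\le2m(g)$. Hence $m_i/m(g)\le2w(i|c)$. Using the estimates changes this ratio by at most $\zeta\le w_+$, which gives $\hat w\le3w_+$.

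The function $p(g)/m(g)$ is a convex combination of the $\phi_j$ with $j\in g$. Therefore
$$\mathbb E\Big|p(i)-\frac{\hat m_i}{\hat m(g)}p(g)\Big|\le3N\zeta.$$
An item in no group has $m_i\le4N\zeta$. Summing over the items gives $\mathbb E|v-\tilde v|\le4N^2\zeta=\gamma/(3N)$, and (1) completes the proof. ∎

## 4. ANALYSIS: THE SCORES

*Proof of Lemma 2.1.* Let $J=20/\delta$, and consider the trigonometric polynomial
$$\Big(\frac{\sin(Jy/2)}{J\sin(y/2)}\Big)^{2i}.$$
It has degree at most $Ji$ and integral $\Omega(1/(Ji))$, and it is at most $9^{-i}$ for $\delta/2\le|y|\le\pi$. For a suitable $i=O(\ell)$, normalizing it gives a density on the circle with mass at most $\delta^2/k$ outside $[-\delta/2,\delta/2]$.

For $1\le j\le1/\delta$, let $h_j$ be the convolution of this density with the indicator of $\{(j-\frac12)\delta\le|y|\le\pi\}$. Then $h_j$ is a cosine polynomial of degree $O(\ell/\delta)$ with values in $[0,1]$. It is at most $\delta^2/k$ on $[0,(j-1)\delta]$, and at least $1-\delta^2$ on $[j\delta,1]$.

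The OR of $k$ bits can be approximated pointwise within $\varepsilon$ by a multilinear polynomial of degree $O(\sqrt{k\log(1/\varepsilon)})$ [4]. Let $P$ be such a polynomial for $\varepsilon=\delta^2$, of degree $D=O(\sqrt{k\ell})$, and put
$$G(y)=\sum_{j=1}^{1/\delta}(2j-1)\delta^2\;P\big(h_j(y_1),h_j(y_2),\dots\big).$$
The weights $(2j-1)\delta^2$ sum to $1$. By multilinearity, the $j$th value of $P$ is within $\delta^2$ of $O_j=1-\prod_g(1-h_j(y_g))\in[0,1]$.

Suppose $(j_0-1)\delta\le\|y\|_\infty\le j_0\delta$. Then $O_j\ge1-\delta^2$ for $j<j_0$, and $O_j\le\delta^2$ for $j>j_0$. So $G(y)$ is within $2\delta^2$ of the interval $[(j_0-1)^2\delta^2,\,j_0^2\delta^2]$. This interval contains $\|y\|_\infty^2$ and has length at most $2\delta\|y\|_\infty+\delta^2$.

Each frequency vector of $G$ has at most $D$ nonzero entries, each $O(\ell/\delta)$. Hence $\|\xi\|_2=O(\sqrt D\,\ell/\delta)=O(\ell^{5/4}s_0)$. Finally, $P$ has at most $(k+1)^D$ coefficients, each of size at most $2^{D+1}$, and the absolute cosine coefficients of each $h_j$ sum to $O(\ell/\delta)$. So $\sum|a_\xi|\le e^{O(D\ell)}$. ∎

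*Proof of Theorem 1.1.* Condition on the conclusion of Lemma 3.1 and fix a user $p$. First imagine that her history is infinite and that (3) is used for every $n$. The counts $n_g$ are then independent $\mathrm{Poisson}(t\,p(g))$ variables.

A $\mathrm{Poisson}(\mu/2)$ mixture of $\chi^2_{2n+1}$ laws is the law of $(\sqrt\mu+\mathcal N)^2$, with $\mathcal N$ standard normal. This is the classical representation of the noncentral chi-square distribution. So $Z_g$ is distributed as $|\sqrt{p(g)}+\mathcal N/\sqrt{2t}|$, and for every real $\omega$,
$$\mathbb E\cos(\omega Z_g)=e^{-\omega^2/(4t)}\cos\big(\omega\sqrt{p(g)}\big).$$
The imagined score therefore has mean exactly $\hat wG(y)$.

Choose $R=\Theta(\ell^{5/4}s_0)$ large enough that $\|\xi\|_2\le R$, $\sum|a_\xi|\le e^R$ and $\delta^{-2}\le e^R$. Every score is at most $\hat wB$ in absolute value, where $B=e^{2R^2/s}\sum|a_\xi|$. The real and imagined scores differ only if $n>s$, which has probability at most $(e/8)^s\le e^{-s}$. For $s\ge3R$ we have $Be^{-s}\le\delta^2$, and so
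$$\big|\mathbb E[\text{score}\mid p]-\tilde v(p)\big|\le2\delta\sqrt{\hat w\,\tilde v(p)}+4\delta^2\hat w.\tag{4}$$
Now $\hat w\le3\rho\,\mathrm{opt}$ by (1), and $\mathbb E\tilde v\le2\,\mathrm{opt}$. Hence the right side of (4) has mean at most $\gamma\,\mathrm{opt}/3$.

By Chebyshev's inequality, the average of $O(\rho^2B^2/\gamma^2)$ scores is within $\gamma\,\mathrm{opt}/3$ of its mean with probability $0.99$. Together with Lemma 3.1, this proves the first claim.

If $s\ge C\ell s_1$, use instead the score $\tilde v(\hat p)\in[0,1]$, where $\hat p$ is the user's empirical distribution. By Chernoff bounds, with probability $1-\delta^2$ every $\sqrt{\hat p(g)}$ is within $\delta$ of $\sqrt{p(g)}$. So (4) holds again, and $O(N^2/\gamma^2)$ scores suffice. ∎

## 5. THE MIXTURE MODEL

**The Estimator.** Among *all* distributions $\pi'$ on $\Delta_N$, choose one whose history law is closest in total variation to the empirical one, and return $\mathrm{opt}(\pi')$. We make no claim about running time.

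The difficulty is that $\pi'$ need not obey the model. Written in terms of the true clusters, its users may have negative preferences. We therefore need an approximation whose error, even outside the simplex, is bounded by an observable quantity.

We use a theorem of Newman and Shapiro [14]. If $F$ has modulus of continuity $\omega$ on the Euclidean unit ball of $\mathbb R^k$, then some polynomial of degree at most $d$ is within $C\omega(k/d)$ of $F$ on the ball. We write $T_n$ for the Chebyshev polynomial of degree $n$.

LEMMA 5.1. *Let $A$ have $k$ columns and entries in $[-1,1]$, let $f(\theta)=\|A\theta\|_\infty$, and let $0<\delta\le1$. There are polynomials $Q$ and $\Psi$ such that $\Psi\le2$ on $\Delta_k$ and*
$$\big(Q(\theta)-\sqrt{f(\theta)}\big)^2\le100\,\delta^2\,\Psi(\theta)\quad\text{for all }\theta\in\mathbb R^k\text{ with }\textstyle\sum_c\theta_c=1.$$
*Their degrees are $O(k/\delta)$ if $A$ is nonnegative, and $O(k/\delta^2)$ in general.*

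*Proof.* We will repeatedly use the bound
$$\big|\sqrt{f(\theta)}-\sqrt{f(\theta')}\big|\le\|\theta-\theta'\|_1^{1/2}.\tag{5}$$

*1. Inside the simplex.* By (5), $F(x)=\sqrt{f(x_1^2,\dots,x_k^2)}$ has modulus $\omega(\varepsilon)\le\sqrt{2\varepsilon}$ on the ball. If $A$ is nonnegative, $F$ is a maximum of weighted Euclidean seminorms, and $\omega(\varepsilon)\le\varepsilon$. Apply the Newman–Shapiro theorem and average over sign changes of $x$. This gives a polynomial $q$ with $|q-\sqrt f|\le\delta$ on $\{\theta\ge0,\ \sum\theta_c\le1\}$. Let $d\ge k/\delta$ be an integer of the stated order that bounds its degree.

*2. Outside the simplex.* Given $\theta$, put $\theta'_c=(\theta_c+\delta^2/k)/(1+\delta^2)$, and define $Q(\theta)=q(\theta')$. Let the negative entries of $\theta'$ sum to $-\sinh^2y$, with $y\ge0$. Then $\theta'=a\cosh^2y-b\sinh^2y$ for some $a,b\in\Delta_k$. Consider
$$h(\varphi)=q(a\cos^2\varphi+b\sin^2\varphi)-\sqrt{f(a)}.$$
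For real $\varphi$, (5) gives $|h(\varphi)|\le\delta+\sqrt2|\varphi|\le\sqrt3\,|\varphi+i\delta|$.

The function $e^{2id\varphi}h(\varphi)$ is a polynomial in $e^{2i\varphi}$, so it is bounded in the upper half-plane. Divide it by $\varphi+i\delta$ and apply the maximum principle. At $\varphi=iy$ we get
$$\big|q(\theta')-\sqrt{f(a)}\big|\le\sqrt3\,(y+\delta)e^{2dy}\le\sqrt3\,\delta e^{3dy}.$$
Also $\|a-\theta'\|_1\le2\sinh^2y$ and $\|\theta'-\theta\|_1\le2\delta^2\cosh^2y$. Each of these is at most $2\delta^2e^{6dy}$. Two applications of (5) now give
$$\big|Q(\theta)-\sqrt{f(\theta)}\big|\le5\delta e^{3dy}.$$

*3. Bounding the growth by a polynomial.* With $\theta(S)=\sum_{c\in S}\theta_c$, define
$$\Psi(\theta)=\sum_{S\subseteq[k]}e^{-3\sqrt{k|S|}}\;T_{3d}\big(1-2\theta(S)\big)^2.$$
Since $\binom kj\le e^{2\sqrt{jk}}$, we have $\Psi\le\sum_{j\le k}e^{-\sqrt{jk}}\le2$ on $\Delta_k$.

For general $\theta$, take $S=\{c:\theta'_c<0\}$. Then $u=-\theta(S)$ is at least $\sinh^2y$, and also at least $|S|\delta^2/k$. Using $\operatorname{arsinh}z\ge z/2$ on $[0,1]$,
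$$T_{3d}(1+2u)^2\ge\tfrac14e^{12d\operatorname{arsinh}\sqrt u}\ge\tfrac14e^{6dy+3\sqrt{k|S|}}.$$
Hence $e^{6dy}\le4\Psi(\theta)$, as required. ∎

*Proof of Theorem 1.3(i).* Apply the lemma with $A=\mathbf W/w_+$ and $\delta=\gamma/(126\sqrt\rho)$. We use only the first $s=6d=O(s_2)$ selections of each user.

Take the pseudoinverse of $\mathbf W$, and replace its last row by the all-ones row minus the sum of the other rows. The result $B$ satisfies $B\mathbf W=I$, has column sums $1$, and has entries of size $(N/\Gamma)^{O(1)}$. Put $e(p)=\|p-\mathbf WBp\|_2^2$. For every $p\in\Delta_N$, since $w_+\ge1/N$,
$$\Big(\sqrt{v(p)/w_+}-\sqrt{f(Bp)}\Big)^2\le N\sqrt{e(p)}\le\delta^2+N^2e(p)/\delta^2.$$
Combining this with the lemma,
$$\Big(Q(Bp)-\sqrt{v(p)/w_+}\Big)^2\le\Phi(p):=200\delta^2\Psi(Bp)+2\delta^2+2N^2e(p)/\delta^2.$$
On the support of $\pi$ we have $\Phi\le402\delta^2$.

Suppose the means of $\Phi$ and $Q(Bp)^2$ under $\pi'$ are within $\delta^2$ of their means under $\pi$. The triangle inequality in $L^2(\pi)$ and in $L^2(\pi')$ gives
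$$\Big|\sqrt{\mathrm{opt}(\pi')/w_+}-\sqrt{\mathrm{opt}(\pi)/w_+}\Big|\le42\delta\le\frac\gamma3\sqrt{\mathrm{opt}(\pi)/w_+},$$
where the last step uses (1). So $\mathrm{opt}(\pi')\in(1\pm\gamma)\,\mathrm{opt}(\pi)$.

It remains to justify the supposition. The polynomial $q$ is bounded by $2$ on $[0,1/k]^k$. Expanding it there in products of Chebyshev polynomials shows that its absolute coefficients sum to $k^{O(d)}$. So $\Phi$ and $Q(Bp)^2$ are polynomials in $p$ of degree at most $s$, whose absolute coefficients sum to some $K\le(N/\Gamma)^{O(s)}$.

The mean of a monomial of degree at most $s$ is the probability of an event about a history. With probability $0.9$, the empirical history law is within $O(\sqrt{N^s/M})$ of the true one in total variation, and hence so is that of $\pi'$. Thus $M=O(N^sK^2/\delta^4)$ users suffice. ∎

*Proof of Theorem 1.3(iii).* Among the clusters choose a basis $w_1,\dots,w_\kappa$ of their span with maximum volume (a barycentric spanner [2]). By Cramer's rule every cluster is $\sum_c\lambda_cw_c$ with $|\lambda_c|\le1$, and necessarily $\sum_c\lambda_c=1$.

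The vectors $w'_c=(\kappa+1)w_c-\sum_jw_j$ are linearly independent, each sums to $1$, and their entries are at most $kw_+$ in absolute value. The cluster $\sum_c\lambda_cw_c$ is their convex combination with coefficients $(\lambda_c+1)/(\kappa+1)$.

Repeat the proof of (i) with these vectors as columns, and with $kw_+$ and $k\rho$ in place of $w_+$ and $\rho$. The general case of Lemma 5.1 gives $s=O(k^2\rho/\gamma^2)$. ∎

## 6. LOWER BOUNDS FOR BOTH MODELS

We build two populations with different optima whose history laws are equal, or nearly so. Each user is generated from a string of hidden bits.

**Hiding One Bit.** A bit will be encoded by one of two distributions that differ only at high frequencies.

LEMMA 6.1. *For each integer $L\ge C$, put $\tau=1/(100L^2)$. There are probability distributions $\mu_0,\mu_1$ on $\mathbb R$ with the following properties.*

*(a) If $h\ge1$ and $g$ is entire, then $\big|\int g\,d(\mu_1-\mu_0)\big|\le e^{-\pi h}\sup_{|\mathrm{Im}\,z|\le h}|g(z)|$ whenever the supremum is finite.*

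*(b) $\mu_1(\{\tau\})\ge1/2$ and $\mu_0(\{\tau\})=0$.*

*(c) Under either distribution, the integral of $1+y^2$ outside $[-1,0]\cup\{\tau\}$ is at most $2^{-L}$.*

*Proof.* Let $a=1/100$. Let $P$ be the monic polynomial with roots $a_j=a\cos(j\pi/(L-1))$, for $0\le j<L$, and $a_*=a+\tau$. Let $\nu$ be the signed measure that gives each pole of $1/(P(z)\cos\pi z)$ its residue.

On the lines $\mathrm{Im}\,z=\pm h$ we have $|\cos\pi z|\ge\sinh\pi h$. By Hölder's inequality, $1/|P|$ has integral at most $\pi$ along each line. The residue theorem gives
$$\Big|\int g\,d\nu\Big|\le\frac{\sup_{|\mathrm{Im}\,z|\le h}|g(z)|}{\sinh\pi h}.\tag{6}$$
Taking $g=1$ and $h\to\infty$ shows that the positive and negative parts of $\nu$ have the same mass $Z$.

The roots lie within $3a$ of each other, so $Z\ge\nu(\{a_*\})\ge1/P'(a_*)\ge33^L$. A half-integer $y$ has absolute mass at most $(2/|y|)^{L+1}$. So the half-integers contribute $O(4^L)$ to $\int(1+(y-a)^2)\,d|\nu|$.

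Since $\deg T_{L-1}\le\deg P-2$, the sum of $T_{L-1}(y/a)/P'(y)$ over the roots $y$ vanishes. At $a_j$ the numerator is $(-1)^j$ and the denominator has the opposite sign. Therefore
$$\sum_j\frac1{|P'(a_j)|}=\frac{T_{L-1}(1+L^{-2})}{P'(a_*)}\le\frac{\cosh\sqrt2}{P'(a_*)}<\frac{2.2}{P'(a_*)}.$$
As $\cos\pi a_j\ge0.99$, it follows that $2Z\le4\nu(\{a_*\})$.

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of $\nu/Z$, translated by $-a$. Then (a) follows from (6), and (b) and (c) follow from the estimates above. ∎

**From Bits to Users.** Let $\mathcal F$ be a family of $r$-element sets whose union is $[m]$. Identify $b\in\{0,1\}^m$ with a set, and define its *overlap* as $\max_{S\in\mathcal F}|S\cap b|/r$. Call distributions $\beta,\beta'$ on $\{0,1\}^m$ a *$D$-deceptive pair* if:

- they give the same mean to every monomial of degree less than $D$; and
- the mean overlap is at least $0.9$ under $\beta$, and at most $0.1$ under $\beta'$.

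LEMMA 6.2. *Suppose that a $D$-deceptive pair exists, and that for an integer $L$,*
$$m\le k/4,\qquad L\ge C\log(2m/r),\qquad m/r\le k/(CL^2),\qquad \gamma\le1/(CL^2).$$
*Put $\alpha=4000\gamma L^2/\sqrt{r\rho}$. There are $k$ clusters with imbalance $\mathcal W$ and $\Gamma\ge1/2$, disjoint if $r=1$, and two populations on them, such that:*

*(i) their optima have ratio at least $1+5\gamma$;*

*(ii) their history laws are identical if $s\le\sqrt D/\alpha$;*

*(iii) their history laws are within $2\exp(-D/(4\alpha^2s))$ in total variation if $s\le1/(4\alpha^2\ln k)$.*

*Proof.* We give the construction, and then compare the optima and the histories.

*1. The construction.* There are $m$ *active* clusters, a set $E$ of $r$ *reference* clusters, and $n=k-m-r\ge k/2$ *background* clusters.

For each $r$-set $T$ contained in $S\cup E$ for some $S\in\mathcal F$, create a special item with weight $\omega$ in every cluster of $T$. Choose $\omega$ as large as possible so that special items fill at most half of any cluster. Fill the rest of each cluster with private items of weight $\omega/\mathcal W$, together with at most one lighter private item. The imbalance is $\mathcal W$, and the private items ensure $\Gamma\ge1/2$. If $r=1$, the clusters are disjoint and there are $O(k\mathcal W)$ items.

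Let $t=\tau/(20\gamma)\ge1$, so that $r\alpha^2t^2=4/\rho$. To generate a user, draw $b$ from $\beta$ for the first population, or from $\beta'$ for the second. Draw independent $Y_c\sim\mu_{b_c}$ for the active clusters, and set $Y_c=0$ on $E$. Put $x_c=\alpha(t+Y_c)$ and $\sigma=(\sin\|x\|_2/\|x\|_2)^2$. The preferences are $\theta_c=\sigma x_c^2$ on the active and reference clusters, and $\theta_c=(\cos^2\|x\|_2)/n$ on the background. They sum to $1$.

*2. The optima.* Write $x_c^2=\alpha^2t^2(1+U_c/t)$, where $U_c=2Y_c+Y_c^2/t$. Let $u\in[2\tau,3\tau]$ be the value of $U_c$ at $Y_c=\tau$. Note that $U_c\le0$ when $Y_c\in[-1,0]$, and that $\mathbb E|U_c|\le3$.

The best special item uses the active clusters of some $S\in\mathcal F$ that have $U_c>0$, and completes them with reference clusters. Hence
$$V:=\frac{\rho\,v(p)}{4\omega}=\max\big(\sigma(1+X/t),\ \lambda\big),\qquad X=\frac1r\max_{S\in\mathcal F}\sum_{c\in S}\max(U_c,0),$$
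where $\lambda\le1/2$ comes from the background.

Let $\sigma_0$ be the value of $\sigma$ at $Y=0$. There $\|x\|_2^2\le8m/(rk)$, so $\sigma_0\ge0.9$. Since $\sigma$ is a $1$-Lipschitz function of $\|x\|_2^2$,
$$\mathbb E|\sigma-\sigma_0|\le\frac{12m}{r\rho t}\le\frac{0.01u}t.$$

Under $\beta'$, parts (b) and (c) of Lemma 6.1 give $\mathbb EX\le0.1u+2(m/r)2^{-L}\le0.11u$. Also $V\le\sigma_0+|\sigma-\sigma_0|+X/t$. So $\mathbb EV\le\sigma_0+0.12u/t\le2$.

Under $\beta$, let $S$ attain the overlap of $b$, and put $X'=(u/r)\,|\{c\in S:Y_c=\tau\}|$. Then $X'\le\min(X,1)$ and $\mathbb EX'\ge0.45u$. Also $V\ge\sigma_0(1+X'/t)-2|\sigma-\sigma_0|$. So $\mathbb EV\ge\sigma_0+0.38u/t$.

The two means differ by at least $0.26u/t\ge10\gamma$, which proves (i).

*3. Complex preferences.* Each $\theta_c$ is an entire function of $x$, if we read $\|x\|_2$ as a square root $z$ of $\sum_cx_c^2$. Let $\eta=\|\mathrm{Im}\,x\|_2$. We have
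$$|z|^2\le\sum_c|x_c|^2=\mathrm{Re}(z^2)+2\eta^2.$$
This gives both $|\mathrm{Im}\,z|\le\eta$ and $\sum_c|x_c|^2\le|z|^2+2\eta^2$. Moreover, $|\sin z/z|=|\int_0^1\cos(\varphi z)\,d\varphi|\le(\sinh\eta)/\eta$. Therefore
$$\sum_c|\theta_c|\le|\cos z|^2+|\sin z|^2+2\sinh^2\eta\le2\cosh2\eta-1\le e^{\min(2\eta,\,4\eta^2)}.\tag{7}$$

*4. The histories.* Fix a set of histories, and let $g(Y)$ be its probability given $Y$. Expanding over the $s$ clusters that the user chooses shows that $g$ is entire, with $|g|\le(\sum_c|\theta_c|)^s$.

Write $\mu_{b_c}=\mu_0+b_c(\mu_1-\mu_0)$. The probability of our set given $b$ is then $\sum_Sg_S\prod_{c\in S}b_c$. Here $g_S$ is the integral of $g$ against $\mu_1-\mu_0$ in the coordinates of $S$, and against $\mu_0$ in the others. Terms with $|S|<D$ have the same mean under $\beta$ and $\beta'$.

For $|S|=j\ge D$, apply Lemma 6.1(a) in each coordinate of $S$, and then (7) with $\eta\le\alpha h\sqrt j$. For every $h\ge1$ we get
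$$|g_S|\le\exp\Big(-\pi hj+s\min\big(2\alpha h\sqrt j,\ 4\alpha^2h^2j\big)\Big).$$
If $s\le\sqrt D/\alpha$, this is at most $e^{-hj}$ for all $h$. So $g_S=0$, which proves (ii).

For (iii), take $h=1/(2\alpha^2s)\ge2\ln k$. Again $|g_S|\le e^{-hj}$, so the two probabilities differ by at most $\sum_{j\ge D}k^je^{-hj}\le2e^{-hD/2}$. ∎

Since $1+5\gamma>(1+\gamma)/(1-\gamma)$, a $\gamma$-appraisal tells the two populations apart with probability $0.9$. This is impossible in case (ii). In case (iii) it requires $M\ge0.4\exp(D/(4\alpha^2s))$. It remains to supply deceptive pairs.

*Proof of Theorem 1.2.* Take $r=1$, $L=\Theta(\log k)$ and $m=\Theta(k/L^2)$, and let $\mathcal F$ consist of all singletons. The overlap is then the OR function.

Approximating the OR of $m$ bits pointwise within any fixed error below $1/2$ requires degree $\Omega(\sqrt m)$ [15]. By linear programming duality (see [3]), for some $D=\Omega(\sqrt m)$ there are two distributions that agree on monomials of degree less than $D$, and whose means of OR differ by at least $0.9$. They form a $D$-deceptive pair.

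Now $D/\alpha^2=\Omega(s_0^2/\log^5k)$ and $1/(\alpha^2\ln k)=\Omega(s_1/\log^5k)$. Both claims follow from Lemma 6.2. ∎

*Proof of Theorem 1.3(ii).* Let $m=\lfloor k/4\rfloor$ and $r=\lfloor m/100\rfloor$. A random $r$-subset of $[m]$ meets a fixed one in more than $r/10$ elements with probability $e^{-\Omega(k)}$. Greedy selection therefore gives a family $\mathcal C$ of $e^{\Omega(k)}$ such sets with pairwise intersections at most $r/10$.

Choose $D=\Omega(k)$ so that $\sum_{j<D}\binom mj<|\mathcal C|$. By counting dimensions, some nonzero signed measure on $\mathcal C$ annihilates every monomial of degree less than $D$, including the constant. Let $\beta$ and $\beta'$ be its normalized positive and negative parts, and let $\mathcal F$ be the support of $\beta$. Delete any coordinates that $\mathcal F$ does not cover.

The overlap is $1$ under $\beta$ and at most $0.1$ under $\beta'$. Since $m/r=O(1)$, Lemma 6.2 applies with constant $L$. It gives identical history laws up to length $\sqrt D/\alpha=\Omega(k\sqrt\rho/\gamma)=\Omega(s_2)$. ∎

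**Remaining Gaps.** Our bounds for the Weighted Model differ by logarithmic factors, and the lower bound is proved only for $\gamma=O(1/\log^2k)$. For linearly dependent clusters, we do not know whether the history length in Theorem 1.3(iii) can be reduced to $O(s_2)$.
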